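\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}

\begin{document}

\title{On approximately additive egalitarian values for cooperative games with a priori unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how far additivity can be relaxed in the characterizations of egalitarian values for games with a priori unions given by Alonso-Meijide et al. We work on the class of all $n$-player TU-games, keep the other axioms exact, and allow an additivity error $\varepsilon$ in each payoff, relative to the largest absolute worths of the games involved. For the equal division value and for the first two equal surplus division values, the largest possible deviation of a payoff, on the same scale, is of order $\varepsilon n/\log n$ when the unions are singletons, $\varepsilon\sqrt n/\log n$ for the best partition into unions, and $\varepsilon n/\sqrt{\log n}$ for the worst one. We prove matching upper and lower bounds in the three cases. The axioms of the third equal surplus division value allow a deviation of at least $\varepsilon(n+1)/2$ whenever there are two or more unions.
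\end{abstract}

\noindent\textbf{Keywords:} cooperative games, a priori unions, egalitarian values, approximate additivity, stability.

\section{Introduction}

An axiomatic characterization tells a group of agents that, once they accept certain principles, there is nothing left to negotiate. If one of the principles is enforced only up to a small error, some freedom comes back. It is then important to know whether that freedom is also small.

Additivity has been part of many characterizations since Shapley (1953). Together with efficiency and symmetry, it yields the equal division value when nullifying players get nothing (van den Brink, 2007), and the equal surplus division value of Driessen and Funaki (1991) when dummifying players get their individual worths (Casajus and H\"uttner, 2014). Alonso-Meijide et al. (2020) carry these results over to the games with a priori unions of Owen (1977). They characterize one equal division value, $ED^U$, and three equal surplus division values, $ESD1^U$, $ESD2^U$ and $ESD3^U$, using additivity each time. Later, Alonso-Meijide et al. (2024) treat level structures, and Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) characterize the four values through quotient games and conditions inside the unions. For games without unions, a recent characterization of equal division that avoids additivity is given by Gon\c{c}alves-Dosantos et al. (2026). In all these results the axioms hold exactly.

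A separate line of research, going back to Hyers (1941), studies maps that are almost additive. Kalton and Roberts (1983) prove that an almost additive set function is close to an additive one, with a constant independent of the ground set; see Ho and Kania (2026) for a recent improvement of that constant. Their theorem is the earlier result closest to our question, and we use it. It does not answer the question, because the additive approximation that it provides satisfies the remaining axioms only approximately. Our question also differs from that of Yan et al. (2020), who fix the Shapley value and perturb the game. We know of no earlier estimate for the characterizations above, apart from the bound exponential in the number $n$ of players that can be read off their proofs.

In this paper we find by how much the axioms amplify an error in additivity. For $ED^U$, $ESD1^U$ and $ESD2^U$, the factor is of order $n/\log n$ when the unions are singletons. Unions can change it in either direction: over all partitions, its minimum is of order $\sqrt n/\log n$ and its maximum is of order $n/\sqrt{\log n}$. Section 2 shows the amplification in a cost sharing problem. Section 3 contains the definitions and the results for the equal division value. Section 4 deals with the equal surplus division values, and Section 5 collects some consequences and limitations. Two lemmas, one of which contains the main construction, are proved in the Appendix.

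\section{An example}

We borrow the elevator problem of Alonso-Meijide et al. (2020). The players are the 550 square meters of a building, and the unions are its three floors, with 180, 190 and 180 players. The elevator costs 120, all coalition costs lie between 0 and 120, and the individual cost of a player is 80, 90 or 100 according to the floor. The value $ESD3^U$ charges the individual costs and then returns the excess, which is 49380. Each floor gets one third of it, split evenly among its players.

Consider a second rule. In games where all individual costs are zero, it coincides with $ESD3^U$. In all other games, it replaces the three equal shares by
\[
\frac{14370}{49380},\qquad \frac{17060}{49380},\qquad \frac{17950}{49380}.
\]
This rule satisfies all the axioms that characterize $ESD3^U$ except additivity (see the proof of Theorem \ref{th:three}). Moreover, it is very close to the additive rule that always uses the new shares: no payment differs by more than $0.00024$ times the absolute total cost. So it is additive up to a relative error $\varepsilon=0.0005$, in the sense of Section 3. Table \ref{table1} compares the two rules.

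\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|r|r|}
\hline
& $ESD3^U$ & Second rule\\ \hline
3rd floor & $1540$ & $50$\\ \hline
2nd floor & $640$ & $40$\\ \hline
1st floor & $-2060$ & $30$\\ \hline
\end{tabular}
\end{center}
\caption{Total payment of each floor}
\label{table1}
\end{table}

The payment of a player on the first floor moves by $11.6$, more than 190 times the tolerance $120\varepsilon$. This example exploits the weak symmetry axiom used for $ESD3^U$. The other three characterizations turn out to be more stable, but in the worst case only by a factor of order $\sqrt{\log n}$ over the linear amplification seen here.

\section{Approximate additivity and the equal division value}

A TU-game on a set $N$ of $n$ players is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We write $\mathcal G_N$ for the space of these games and put
\[
\|v\|=\max_{S\subseteq N}|v(S)|,\qquad v^0(S)=v(S)-\sum_{i\in S}v(i).
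\]
For non-empty $T$, the game $e_T$ takes the value 1 at $T$, the game $u_T$ takes the value 1 at every superset of $T$, and both vanish elsewhere. Players $i,j$ are \emph{indistinguishable} in $v$ if exchanging them leaves $v$ unchanged; this is an equivalence relation. Player $i$ is \emph{nullifying} in $v$ if $v(S)=0$ whenever $i\in S$, and \emph{dummifying} in $v$ if $i$ is nullifying in $v^0$. The nullifying players, if there are any, form one equivalence class.

Let $P=\{P_1,\dots,P_m\}$ be a partition of $N$ into unions, let $M=\{1,\dots,m\}$ and $p_k=|P_k|$, and let $p_{\min}$ and $p_{\max}$ be the smallest and largest $p_k$. For $R\subseteq M$ put $P_R=\bigcup_{k\in R}P_k$. The quotient game is $(v/P)(R)=v(P_R)$, and $v_{P_k}$ is the restriction of $v$ to the subsets of $P_k$. Each property below concerns a single pair $(N,P)$. We therefore fix this pair and call \emph{value} any map $g:\mathcal G_N\to\mathbb R^N$ with $\sum_i g_i(v)=v(N)$.

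\bigskip\noindent\textbf{Symmetry within unions (SWU).} If $i,j\in P_k$ are indistinguishable in $v$, then $g_i(v)=g_j(v)$.

\bigskip\noindent\textbf{Symmetry among unions (SAU).} If $k,l$ are indistinguishable in $v/P$, then $\sum_{i\in P_k}g_i(v)=\sum_{i\in P_l}g_i(v)$.

\bigskip\noindent\textbf{Nullifying player property (NPP).} If $i$ is nullifying in $v$, then $g_i(v)=0$.

\bigskip Alonso-Meijide et al. (2020) prove that the only additive value with these three properties is
\[
ED^U_i(v)=\frac{v(N)}{mp_k}\qquad(i\in P_k).
\]
We weaken additivity in a way that does not depend on the monetary unit.

\bigskip\noindent\textbf{$\varepsilon$-additivity ($\varepsilon$-ADD).} For all $v,w\in\mathcal G_N$ and all $i\in N$,
\[
|g_i(v+w)-g_i(v)-g_i(w)|\le\varepsilon(\|v\|+\|w\|).
\]

We say that two maps $g,H$ are \emph{$\beta$-close} if $|g_i(v)-H_i(v)|\le\beta\|v\|$ for all $i$ and $v$. By the triangle inequality, a map that is $\beta$-close to a linear map satisfies $2\beta$-ADD.

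\begin{defin}\label{def:K}
The stability constant $K(P)$ is the least $K$ such that, for every $\varepsilon>0$, every value satisfying $\varepsilon$-ADD, SWU, SAU and NPP is $K\varepsilon$-close to $ED^U$.
\end{defin}

The original proof splits $v$ into the $2^n-1$ games $v(T)e_T$, which gives $K(P)\le2^{n+1}$. In what follows logarithms are natural, the constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\Lambda$ is the increasing function $\Lambda(q)=q/\log(q+1)$.

\begin{theo}\label{th:general}
For all sufficiently large $n$ and every partition $P$,
\[
K(P)=\Omega\big(\Lambda(p_{\max})+\Lambda(m)\big),\qquad
K(P)=O\Big(\Lambda(p_{\max})+\frac{n}{mp_{\min}}\Lambda(m)\Big).
\]
In particular, $K(P)=\Theta(\Lambda(p)+\Lambda(m))$ if all unions have size $p$.
\end{theo}

\begin{theo}\label{th:extreme}
As $n\to\infty$, with $P$ ranging over the partitions of $n$ players,
\[
\min_PK(P)=\Theta\Big(\frac{\sqrt n}{\log n}\Big),\qquad
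\max_PK(P)=\Theta\Big(\frac{n}{\sqrt{\log n}}\Big).
\]
\end{theo}

We begin with the lower bounds. Let $V=\{1,\dots,q\}$. A \emph{transfer} on $V$ is a map $f:\mathcal G_V\to\mathbb R^V$ whose coordinates add up to zero, that treats indistinguishable players equally, and that gives zero to every nullifying player and to every dummifying player. The only linear transfer is zero, but there are large transfers that are almost linear.

\begin{lemma}\label{le:transfer}
\begin{enumerate}
\item[(i)] For every sufficiently large $q$ there is a transfer $f$ on $V$ that is $O(q^{-1}\log q)$-close to a linear map $L$ and such that, for every $i\in V$, some game with $\|v\|=1$ has $f_i(v)\ge1/2$.
\item[(ii)] For every sufficiently large integer $r$ there is a $q\in[e^{r-1},e^r]$ for which $f$ and $L$ in (i) can be chosen so that, in addition,
\[
|f_1(v)-L_1(v)|\le3q^{-r/4}\|v\|\quad\text{for all }v.
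\]
\end{enumerate}
\end{lemma}

This lemma is proved in the Appendix.

\begin{proof}[Proof of the lower bounds in Theorems \ref{th:general} and \ref{th:extreme}]
If $f$ is a transfer on a union $P_k$, put
\begin{equation}\label{eq:inside}
h_i(v)=f_i(v_{P_k})\ \text{ for }i\in P_k,\qquad h_i(v)=0\ \text{ for }i\notin P_k.
\end{equation}
If $f$ is a transfer on $M$, put
\begin{equation}\label{eq:among}
h_i(v)=f_k(v/P)/p_k\quad\text{for all }k\in M\text{ and }i\in P_k.
\end{equation}
In both cases $ED^U+h$ is a value satisfying SWU, SAU and NPP. For NPP, observe that a nullifying player $i\in P_k$ is nullifying in $v_{P_k}$ and makes $k$ nullifying in $v/P$. Also, every game of norm one on $P_k$, or on $M$, is the restriction, or the quotient, of a game of norm one on $N$.

Apply Lemma \ref{le:transfer}(i) with $q=\max\{p_{\max},m\}\ge\sqrt n$. If $q=p_{\max}$, then (\ref{eq:inside}) gives $\varepsilon=O(1/\Lambda(q))$ and a deviation of at least $1/2$ in a game of norm one. If $q=m$, then (\ref{eq:among}) gives $\varepsilon=O(1/(p_{\min}\Lambda(q)))$ and a deviation of at least $1/(2p_{\min})$. Hence $K(P)=\Omega(\Lambda(q))$. This proves the lower bounds in Theorem \ref{th:general} and for $\min_PK(P)$.

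For the maximum, take $r=\lceil3\sqrt{\log n}\rceil$ and let $m$ be the number $q$ of Lemma \ref{le:transfer}(ii), so that $m=n^{o(1)}$. Let $P_1=\{1\}$ and divide the other players into $m-1$ unions, each of size at least $n/(2m)$. Compare (\ref{eq:among}) with the linear map obtained by putting $L$ in place of $f$. For player 1 the difference is at most $3e^{-r(r-1)/4}\|v\|\le3\|v\|/n$. For any other player it is $O(r/m)(2m/n)\|v\|$. Thus $\varepsilon=O(r/n)$, while $h_1(v)\ge1/2$ in some game of norm one. Hence $K(P)=\Omega(n/\sqrt{\log n})$.
\end{proof}

For the upper bounds we use the following theorem of Kalton and Roberts (1983). If a real function $F$ on an algebra of sets has $F(\emptyset)=0$ and $|F(A\cup B)-F(A)-F(B)|\le1$ for all disjoint $A,B$, then some finitely additive set function differs from $F$ by at most 45 everywhere. The next consequence is essentially theirs too; we include a proof because our maps need not be homogeneous.

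\begin{lemma}\label{le:KR}
Let $\varphi:\mathcal G_N\to\mathbb R$ be bounded on the unit ball, and suppose that $|\varphi(v+w)-\varphi(v)-\varphi(w)|\le\|v\|+\|w\|$ for all $v,w$. Then there is a linear functional $c$ with $|\varphi(v)-c(v)|\le186$ whenever $\|v\|\le1$.
\end{lemma}

\begin{proof}
Identify the $\{0,1\}$-valued games with families of non-empty coalitions. The theorem just quoted gives a linear $c$ such that $\psi=\varphi-c$ is at most 90 in absolute value on these games. Then $|\psi(x)|\le182$ if $x$ takes the values $\pm1$ on all non-empty coalitions. If $\|v\|\le1$, we can write $2v=x+v'$ with such an $x$ and with $\|v'\|\le1$. Comparing $\psi(2v)$ with $2\psi(v)$ and with $\psi(x)+\psi(v')$ gives $2|\psi(v)|\le186+|\psi(v')|$. Now take the supremum over the unit ball.
\end{proof}

Let $V$ have $q\ge2$ elements and let $1\le t\le q$. An \emph{array of level $t$} on $V$ is a family of numbers $a_i(T)$, with $i\in V$, $T\subseteq V$ and $|T|=t$, such that $\sum_ia_i(T)=0$ for each $T$. Put $\|a_i\|_1=\sum_T|a_i(T)|$, $\nu_i(a)=\sum_{T\not\ni i}|a_i(T)|$ and, for $i\ne j$,
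\begin{align*}
\tau_{ij}(a)={}&\sum_{T:\,|T\cap\{i,j\}|\ne1}|(a_i-a_j)(T)|\\
&+\sum_{S\not\ni i,j;\ |S|=t-1}|(a_i-a_j)(S\cup i)+(a_i-a_j)(S\cup j)|.
\end{align*}
Thus $\tau_{ij}(a)$ is the maximum of $\sum_T(a_i-a_j)(T)v(T)$ over the games with $\|v\|\le1$ in which $i,j$ are indistinguishable. The next lemma is also proved in the Appendix.

\begin{lemma}\label{le:arrays}
Let $b_i\ge0$, $i\in V$, have mean $\bar b$. Consider a finite family of arrays on $V$ with $\sum_a\tau_{ij}(a)\le b_i+b_j$ for all $i\ne j$.
\begin{enumerate}
\item[(i)] If $\sum_a\nu_i(a)\le b_i$ for all $i$, then $\sum_a\|a_i\|_1=O(b_i+\bar b\Lambda(q))$.
\item[(ii)] If, moreover, all levels are at least $t_0>0$, then $\sum_a\|a_i\|_1=O(b_i+\bar bq/t_0)$.
\item[(iii)] With no assumption on $\nu_i$, each array of level one in the family satisfies $\|a_i\|_1\le2|a_i(\{i\})|+b_i+3\bar b$.
\end{enumerate}
\end{lemma}

Call a non-empty coalition \emph{ordinary} if it is neither a singleton nor a member of $P$, and \emph{split} if it is not of the form $P_R$. We formulate the main estimate so that it can be used again in Section 4.

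\begin{lemma}\label{le:main}
Let $n\ge2$, and let $h:\mathcal G_N\to\mathbb R^N$ satisfy $\sum_ih_i=0$, $1$-ADD, SWU, SAU and the following two conditions.
\begin{enumerate}
\item[(A)] If $v$ is supported on ordinary coalitions and $i$ is nullifying in $v$, then $h_i(v)=0$.
\item[(B)] If $T$ is a singleton or a member of $P$, there is a $w_T\in\{e_T,u_T\}$ with $h(\alpha w_T)=0$ for all $\alpha\in\mathbb R$.
\end{enumerate}
Then, for $\|v\|\le1$ and $i\in P_k$,
\[
|h_i(v)|=O\Big(\Lambda(p_k)+\frac n{mp_k}\Lambda(m)\Big)\quad\text{and}\quad|h_i(v)|=O\Big(\frac n{\sqrt{\log n}}\Big).
\]
\end{lemma}

\begin{proof}
As in Alonso-Meijide et al. (2020), the symmetry properties and $\sum_ih_i=0$ give
\begin{equation}\label{eq:basis}
h_i(\alpha e_T)=0\text{ for all }i\notin T\quad\Longrightarrow\quad h(\alpha e_T)=0.
\end{equation}
Indeed, if $T$ is split then all unions are indistinguishable, and if $T=P_R$ then those in $R$ are indistinguishable and the others get zero. So every union has total zero, and SWU applies to $T\cap P_k$.

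By (A) and (\ref{eq:basis}), $h(\alpha e_T)=0$ for ordinary $T$. These games $e_T$ and the games $w_T$ of (B) form a basis of $\mathcal G_N$, so repeated use of $1$-ADD shows that $h$ is bounded on the unit ball. Apply Lemma \ref{le:KR} to each $h_i$ and subtract the mean of the resulting functionals. With $\delta=372$, we obtain linear functionals $c_i$ such that
\[
\sum_ic_i=0,\qquad|h_i(v)-c_i(v)|\le\delta\quad\text{for }\|v\|\le1.
\]
Put $C_k=\sum_{i\in P_k}c_i$ and $d_i=c_i-C_k/p_k$ for $i\in P_k$. For a functional $c$, write $c(T)=c(e_T)$ and $\|c\|_1=\sum_T|c(T)|$. On the unit ball,
\begin{equation}\label{eq:sum}
|h_i(v)|\le\delta+\|d_i\|_1+\|C_k\|_1/p_k.
\end{equation}
A game supported on split coalitions has zero quotient, so its union totals under $h$ vanish. Using this fact and (A) on games with suitably chosen worths in $\{0,\pm1\}$, we get
\begin{equation}\label{eq:tests}
\sum_{T\text{ split}}|C_k(T)|\le p_k\delta,\qquad\sum_{T\text{ ordinary},\ i\notin T}|c_i(T)|\le\delta.
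\end{equation}

We first bound $\|d_i\|_1$, assuming $p_k\ge2$ since otherwise $d_i=0$. There are three kinds of coalitions.
\begin{itemize}
\item Coalitions that contain $P_k$ or are disjoint from it. In a game supported on them, all members of $P_k$ are indistinguishable. By SWU, they contribute at most $2\delta$ to $\|d_i\|_1$.
\item The other coalitions, except the singletons in $P_k$. For $Q\subseteq N\setminus P_k$ and $1\le t<p_k$, the numbers $a_i(T)=d_i(Q\cup T)$ form an array of level $t$ on $P_k$. By SWU, the sum of $\tau_{ij}$ over all these arrays is at most $2\delta$. Unless $(Q,t)=(\emptyset,1)$, the coalitions involved are split and ordinary. By (\ref{eq:tests}), the sum of $\nu_i$ over the arrays with $(Q,t)\neq(\emptyset,1)$ is at most $2\delta$. By Lemma \ref{le:arrays}(i), they contribute $O(\Lambda(p_k))$.
\item The singletons in $P_k$. By (B), $|d_i(w_{\{i\}})|\le2\delta$, so the previous two cases give $|d_i(\{i\})|=O(\Lambda(p_k))$. By Lemma \ref{le:arrays}(iii), these singletons also contribute $O(\Lambda(p_k))$.
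\end{itemize}
Hence $\|d_i\|_1=O(\Lambda(p_k))$.

Next we bound $\|C_k\|_1$, assuming $m\ge2$ since otherwise $C_k=0$. The numbers $a_k(R)=C_k(P_R)$ form one array on $M$ at each level. Take $b_k=p_k\delta$, so that $\bar b=\delta n/m$. By SAU, the sum of $\tau_{kl}$ over all levels is at most $b_k+b_l$. By (\ref{eq:tests}), the sum of $\nu_k$ over the levels $t\ge2$ is at most $b_k$. Put $\Gamma_k=\sum_{T\notin P}|C_k(T)|$. Lemma \ref{le:arrays}(i) and (\ref{eq:tests}) give
\[
\Gamma_k=O\big(p_k+(n/m)\Lambda(m)\big).
\]
By (B), $|C_k(P_l)|\le p_k\delta+\Gamma_k$ for every $l$. We can combine this with Lemma \ref{le:arrays}(iii), or just add over $l$, and obtain respectively
\begin{equation}\label{eq:two}
\|C_k\|_1=O(p_k+\Gamma_k+n/m),\qquad\|C_k\|_1=O\big(m(p_k+\Gamma_k)\big).
\end{equation}
The first of these estimates and (\ref{eq:sum}) prove the first assertion.

For the second assertion put $t_0=\frac12\sqrt{\log n}$. If $m\ge e^{2t_0}$, it follows from the first. Otherwise, at most $m^{t_0}\le\sqrt n$ sets $R\subseteq M$ have $2\le|R|\le t_0$, and each satisfies $|C_k(P_R)|\le p_k\delta$ because $h(e_{P_R})=0$. Applying Lemma \ref{le:arrays}(ii) to the remaining levels $t\ge2$ yields
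\[
\Gamma_k=O(p_k\sqrt n+n/t_0).
\]
If $m\ge t_0$, use the first estimate in (\ref{eq:two}). If $m<t_0$, there are no remaining levels, so $\Gamma_k=O(p_k\sqrt n)$ and we use the second. Either way $\|C_k\|_1/p_k=O(n/t_0)$, and (\ref{eq:sum}) completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{th:general} and \ref{th:extreme}]
Let $g$ be as in Definition \ref{def:K}. For $\lambda>0$ define
\begin{equation}\label{eq:scale}
h(v)=\frac{g(\lambda v)-ED^U(\lambda v)}{\varepsilon\lambda}.
\end{equation}
Then $h$ satisfies $\sum_ih_i=0$, $1$-ADD, SWU, SAU and NPP. So (A) holds, and (B) holds with $w_T=e_T$ by (\ref{eq:basis}). Since $\lambda$ is arbitrary, Lemma \ref{le:main} gives the upper bounds in Theorem \ref{th:general} and for $\max_PK(P)$. For $\min_PK(P)$, apply Theorem \ref{th:general} to $\lceil\sqrt n\rceil$ unions whose sizes differ by at most one.
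\end{proof}

\section{Approximate additivity and the equal surplus division values}

For $i\in P_k$, the three equal surplus division values of Alonso-Meijide et al. (2020) are
\begin{align*}
ESD1^U_i(v)&=\frac{v(P_k)}{p_k}+\frac{(v/P)^0(M)}{mp_k},\\
ESD2^U_i(v)&=v(i)+\frac{v^0(P_k)}{p_k}+\frac{(v/P)^0(M)}{mp_k},\\
ESD3^U_i(v)&=v(i)+\frac{v^0(N)}{mp_k}.
\end{align*}
Their characterizations involve four more properties.

\bigskip\noindent\textbf{Dummifying union/nullifying player property (DUNPP).} If $k$ is dummifying in $v/P$ and $i\in P_k$ is nullifying in $v_{P_k}$, then $g_i(v)=0$.

\bigskip\noindent\textbf{Dummifying union/player property (DUPP).} If $k$ is dummifying in $v/P$ and $i\in P_k$ is dummifying in $v_{P_k}$, then $g_i(v)=v(i)$.

\bigskip\noindent\textbf{Dummifying player property (DPP).} If $i$ is dummifying in $v$, then $g_i(v)=v(i)$.

\bigskip\noindent\textbf{Weak symmetry among unions (WSAU).} SAU holds for the games that vanish on all singletons.

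\bigskip They show that, among the additive values satisfying SWU, $ESD1^U$ is singled out by SAU and DUNPP, $ESD2^U$ by SAU and DUPP, and $ESD3^U$ by WSAU and DPP.

\begin{defin}
The constants $K_1(P)$, $K_2(P)$ and $K_3(P)$ are defined like $K(P)$, with $ED^U$ replaced by $ESD1^U$, $ESD2^U$ and $ESD3^U$, respectively, and with SAU and NPP replaced by the corresponding pair of properties.
\end{defin}

\begin{theo}\label{th:onetwo}
Theorems \ref{th:general} and \ref{th:extreme} remain true when $K$ is replaced by $K_1$ or by $K_2$.
\end{theo}

\begin{proof}
The map (\ref{eq:inside}) gives zero to any player who is nullifying or dummifying in the game restricted to that player's union. The map (\ref{eq:among}) gives zero to all members of $P_k$ if $k$ is dummifying in $v/P$. Adding either map to a value therefore preserves DUNPP and DUPP, as well as SWU and SAU. The lower bounds follow as before.

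For the upper bounds, define $h$ by (\ref{eq:scale}) with $ESD1^U$ or $ESD2^U$ in place of $ED^U$. Only (A) and (B) need to be checked. If $v$ and $i\in P_k$ are as in (A), then $k$ is dummifying in $v/P$ and $i$ is both nullifying and dummifying in $v_{P_k}$, so $h_i(v)=0$. For (B) there are two cases.
\begin{itemize}
\item If $T=P_l$, take $w_T=u_T$. In $\alpha u_T$ every union is dummifying in the quotient game, and the restriction to any other union is zero. So $h$ vanishes outside $P_l$, and by SWU and $\sum_ih_i=0$ it vanishes on $P_l$ too.
\item Let $T=\{j\}\notin P$. Under DUNPP take $w_T=e_T$: the quotient of $\alpha e_T$ is zero and all $i\ne j$ are nullifying, so $h(\alpha e_T)=0$. Under DUPP take $w_T=u_T$, since DUPP applies to every player in $\alpha u_T$.
\end{itemize}
Lemma \ref{le:main} now gives the same upper bounds as before.
\end{proof}

The third characterization behaves differently. For large $n$ and at least two unions, its constant exceeds even the worst constants of the other three.

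\begin{theo}\label{th:three}
If $m\ge2$, then $K_3(P)\ge(n+1)/2$.
\end{theo}

\begin{proof}
Choose $z\in\mathbb R^N$ constant on each union, with $\sum_iz_i=0$ and $\beta=\max_i|z_i|>0$. Put $g(v)=ESD3^U(v)$ if $v$ vanishes on all singletons, and $g(v)=ESD3^U(v)+v^0(N)z$ otherwise. This value satisfies SWU and WSAU. It satisfies DPP because $v^0(N)=0$ when there is a dummifying player. Since $v^0(N)=v(N)$ when $v$ vanishes on singletons, $g$ is $\beta$-close to the linear map $v\mapsto ESD3^U(v)+v^0(N)z$, and so it satisfies $2\beta$-ADD. The game $e_N-\sum_je_{\{j\}}$ has norm one, and in it some player deviates from $ESD3^U$ by $(n+1)\beta$.
\end{proof}

\section{Concluding remarks}

We close with three consequences and with the limits of our results.

\medskip a) If all unions are singletons, SAU is ordinary symmetry and DUPP is DPP. Hence the characterizations by van den Brink (2007) and by Casajus and H\"uttner (2014) mentioned in the introduction both have stability constant $\Theta(n/\log n)$.

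b) Theorems \ref{th:extreme} and \ref{th:onetwo} give a threshold for $ED^U$, $ESD1^U$ and $ESD2^U$. With $\varepsilon_n$-ADD in place of additivity, the axioms determine every payoff up to $o(1)\|v\|$, uniformly over games and partitions, if and only if $\varepsilon_n=o(\sqrt{\log n}/n)$.

c) Requiring continuity does not change the orders in Theorems \ref{th:general}, \ref{th:extreme} and \ref{th:onetwo}. Let $h$ be one of the maps (\ref{eq:inside}) or (\ref{eq:among}), $\beta$-close to a linear map $H$. The exact axioms amount to finitely many homogeneous linear equations on $h(v)$, each imposed on a linear subspace of games. So each $v$ on the unit sphere has a neighborhood in which, at every game $w$, the constant vector $h(v)$ satisfies the required equations and is within $2\beta$ of $H(w)$. A partition of unity on the sphere, followed by positively homogeneous extension, gives a continuous replacement for $h$ that is $2\beta$-close to $H$.

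d) We have not determined the order of $K(P)$ for every partition with very unequal unions, nor the order of $K_3(P)$. The constants in Lemma \ref{le:transfer} are large, so that lemma is an asymptotic statement. Its construction uses the names of the players, and we make no claim about anonymous values or about restricted classes of games.

\section*{References}

\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688. arXiv:2401.16918.

\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2024). On egalitarian values for cooperative games with level structures. arXiv:2401.16938.

\noindent Beauzamy B, Bombieri E, Enflo P, Montgomery HL (1990). Products of polynomials in many variables. Journal of Number Theory 36, 219-245.

\noindent Casajus A, H\"uttner F (2014). Null, nullifying, or dummifying players: The difference between the Shapley value, the equal division value, and the equal surplus division value. Economics Letters 122, 167-169.

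\noindent Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game theoretic solutions. OR Spectrum 13, 15-30.

\noindent Gon\c{c}alves-Dosantos JC, Alonso-Meijide JM (2024). New results on egalitarian values for games with a priori unions. arXiv:2401.17338.

\noindent Gon\c{c}alves-Dosantos JC, Mart\'{\i}nez R, S\'anchez-Soriano J (2026). Null player neutrality in TU-games: Egalitarian and Shapley solutions. arXiv:2605.20113.

\noindent Ho BS, Kania T (2026). Halving the original Kalton--Roberts upper bound for nearly additive set functions. arXiv:2606.06807.

\noindent Hyers DH (1941). On the stability of the linear functional equation. Proceedings of the National Academy of Sciences 27, 222-224.

\noindent Kahane JP (1985). Some Random Series of Functions, 2nd edition. Cambridge University Press.

\noindent Kalton NJ, Roberts JW (1983). Uniformly exhaustive submeasures and nearly additive set functions. Transactions of the American Mathematical Society 278, 803-816.

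\noindent McDiarmid C (1989). On the method of bounded differences. In: Surveys in Combinatorics (J Siemons, ed.), Cambridge University Press, 148-188.

\noindent Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.

\noindent Shapley LS (1953). A value for n-person games. In: Contributions to the Theory of Games II (HW Kuhn, AW Tucker, eds.), Princeton University Press, 307-317.

\noindent Stanley RP (2013). Algebraic Combinatorics: Walks, Trees, Tableaux, and More. Springer.

\noindent van den Brink R (2007). Null or nullifying players: the difference between the Shapley value and equal division solutions. Journal of Economic Theory 136, 767-775.

\noindent Yan T, Kroer C, Peysakhovich A (2020). Evaluating and rewarding teamwork using cooperative game abstractions. arXiv:2006.09538.

\section*{Appendix}

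Here $\|\cdot\|_1$ is the sum of the absolute values of the coefficients of a polynomial, or of the values of a set function. Both lemmas depend on how much this norm can decrease when a polynomial is multiplied by the sum of its variables. Lower bounds for products that do not depend on the number of variables go back to Enflo; see Beauzamy et al. (1990). Part a) uses a bound of this kind that is exponential in the degree. Part b) gives a polynomial for which an exponential loss does occur, and parts c) and d) turn it into a transfer.

\bigskip\noindent a) Proof of Lemma \ref{le:arrays}.

\medskip For an array $a$ of level $t$, define
\[
\sigma_{ij}=\sum_{T\ni i,j}|a_i(T)-a_j(T)|+\sum_{S\not\ni i,j}|a_i(S\cup i)-a_j(S\cup j)|,
\]
so that $\sigma_{ii}=0$, and put
\[
\eta(a)=\frac1q\sum_i\nu_i+\frac1{q^2}\sum_{i,j}\sigma_{ij},\qquad\bar a=\frac1q\sum_i\|a_i\|_1.
\]
For $i\ne j$ we have $\sigma_{ij}\le\tau_{ij}+\nu_i+\nu_j$. Under the assumption of (i), it follows that $\sum_a\sigma_{ij}\le2(b_i+b_j)$ and $\sum_a\eta(a)\le5\bar b$. Also $\|a_i\|_1\le\nu_i+\sigma_{ij}+\|a_j\|_1$, and averaging over $j$ gives
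\begin{equation}\label{eq:average}
\sum_a\|a_i\|_1\le3b_i+2\bar b+\sum_a\bar a.
\end{equation}

For $i\in T$ we have $ta_i(T)=\sum_{j\in T}(a_i(T)-a_j(T))-\sum_{j\notin T}a_j(T)$. Adding absolute values over $T$ and $i\in T$ gives $q\bar a\le t^{-1}\sum_{i,j}\sigma_{ij}+2\sum_i\nu_i$. Thus
\begin{equation}\label{eq:high}
\bar a\le(2q/t)\,\eta(a).
\end{equation}
Together with (\ref{eq:average}) this proves (ii), because $t_0\le q$ if the family is non-empty.

For (i) it is enough to show that $\bar a=O(\Lambda(q))\eta(a)$ at every level. By (\ref{eq:high}) we may assume $9^t\le q$. Put $s=t-1$, so that $q\ge4s$. Consider the operators
\[
(Uy)(T)=\sum_{i\in T}y(T\setminus i),\qquad(Dy)(S)=\sum_{i\notin S}y(S\cup i).
\]
On functions of $j$-element sets their norms are at most $q$ and $j$, and they satisfy the classical relation $DU-UD=(q-2j)I$ (see Stanley, 2013). By induction, for a function $y$ of $s$-element sets and $0\le j\le s$,
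\[
D^{j+1}Uy=UD^{j+1}y+(j+1)(q-2s+j)D^jy.
\]
With $x_j=q\|D^jy\|_1/j!$, this yields $x_j\le2\binom t{j+1}\|Uy\|_1+2x_{j+1}$. Since $x_{s+1}=0$,
\[
q\|y\|_1\le\sum_{j=0}^s2^{j+1}\binom t{j+1}\|Uy\|_1\le3^t\|Uy\|_1.
\]
Now let $y(S)$ be the mean of $a_j(S\cup j)$ over $j\notin S$. Then
\[
\sum_S\sum_{i\notin S}|a_i(S\cup i)-y(S)|+\sum_i\nu_i\le\frac{\sum_{i,j}\sigma_{ij}}{q-s}+\sum_i\nu_i\le2q\eta(a).
\]
Hence $q\bar a\le2q\eta(a)+q\|y\|_1$ and, since $\sum_ia_i(T)=0$, also $\|Uy\|_1\le2q\eta(a)$. Therefore $\bar a\le2(1+3^t)\eta(a)\le4\sqrt q\,\eta(a)$, which proves (i).

For (iii), take $j\ne i$. The zero sums give
\begin{align*}
qa_i(j)&=\sum_{l\ne i,j}(a_i-a_l)(j)+\big[(a_i-a_j)(i)+(a_i-a_j)(j)\big]-a_i(i)+a_j(i),\\
(q-1)a_j(i)&=-a_i(i)+\sum_{l\ne i,j}(a_j-a_l)(i).
\end{align*}
Adding absolute values over $j\neq i$ in the second identity, we get $\sum_{j\ne i}|a_j(i)|\le|a_i(i)|+2q\bar b$. Doing the same in the first, we get
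\[
q\sum_{j\ne i}|a_i(j)|\le\sum_{l\ne i}\tau_{il}+q|a_i(i)|+2q\bar b\le q\big(|a_i(i)|+b_i+3\bar b\big).
\]
This proves (iii).\hfill$\square$

\bigskip\noindent b) A polynomial.

\medskip We show that, for every sufficiently large integer $\kappa$, there is a non-zero homogeneous polynomial $\mu$ of degree $34\kappa$ in variables $z_1,\dots,z_{32\kappa}$ with the following properties.
\begin{itemize}
\item $\|(\sum_cz_c)\mu\|_1\le e^{-\kappa/100}\|\mu\|_1$.
\item Exchanging the two variables of any pair $\{z_{2c-1},z_{2c}\}$ changes the sign of $\mu$.
\item The permutations of the variables that send $\mu$ to $\pm\mu$ act transitively.
\end{itemize}

Put $d=8\kappa$, and let
\[
A=\frac1{2d}\sum_{c=1}^{2d}z_c,\qquad Y=\prod_{c=1}^d\frac{z_{2c-1}^2-z_{2c}^2}2.
\]
Let $A'$ and $Y'$ be the same polynomials in the other $2d$ variables. All four have norm one. Define
\[
\mu=YY'\sum_{j=0}^{2\kappa}(-1)^jA^j(A')^{2\kappa-j}.
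\]
The second property is clear. The third follows from it, because $\mu$ is unchanged when we permute the pairs inside one half of the variables or exchange the two halves.

Put $\xi_j=\|YA^j\|_1$, a non-increasing sequence. The summands of $\mu$ have no monomials in common, and $(A+A')\mu=YY'(A^{2\kappa+1}+(A')^{2\kappa+1})$. Hence
\begin{equation}\label{eq:mu}
\|\mu\|_1\ge\xi_\kappa^2,\qquad\Big\|\Big(\sum_cz_c\Big)\mu\Big\|_1\le4d\,\xi_{2\kappa}.
\end{equation}
Since the binomial coefficients are unimodal,
\[
\omega_j:=\Big\|\frac{z_1^2-z_2^2}2\Big(\frac{z_1+z_2}2\Big)^j\Big\|_1=2^{-j}\binom{j+1}{\lfloor(j+1)/2\rfloor}.
\]
The ratio $\omega_j/\omega_{j-1}$ is 1 for odd $j$ and $(j+1)/(j+2)$ for even $j$. So $\omega_0=\omega_1=1$, and $(3/4)^{\binom j2}\le\omega_j\le3/4$ for $j\ge2$. Expanding $A^j$ by pairs of variables gives
\[
\xi_j=\mathbb E\prod_{c=1}^d\omega_{n_c},
\]
where $n_1,\dots,n_d$ are the occupation numbers of $j$ balls thrown independently and uniformly into $d$ boxes. By Jensen's inequality,
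\[
\xi_\kappa^2\ge(3/4)^{2\binom\kappa2/d}\ge(3/4)^{\kappa/8}\ge e^{-0.036\kappa}.
\]
If instead the number of balls is Poisson with mean $2\kappa$, the $n_c$ are independent Poisson variables with mean $1/4$. There are then exactly $2\kappa$ balls with probability at least $1/(e\sqrt{2\kappa})$, so
\[
\xi_{2\kappa}\le e\sqrt{2\kappa}\,\Big(1-\tfrac14\big(1-\tfrac54e^{-1/4}\big)\Big)^{8\kappa}\le e\sqrt{2\kappa}\;e^{-0.052\kappa}.
\]
By (\ref{eq:mu}), the first property holds for large $\kappa$.\hfill$\square$

\bigskip\noindent c) Proof of Lemma \ref{le:transfer}(i).

\medskip Take an integer $r$ with $e^{r-1}\le q\le e^r$, and take $\mu$ from part b) with $\kappa=2000r$. We work with polynomials in commuting variables $x_i$, $i\in V$, subject to $x_i^2=0$. They have the form $y=\sum_Sy(S)x^S$, where $x^S=\prod_{i\in S}x_i$, and $\|\cdot\|_1$ is submultiplicative. Write $\ell=\sum_ix_i$, $\langle y,v\rangle=\sum_Sy(S)v(S)$ and $y^{(i)}=\sum_{S\ni i}y(S)x^S$.

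Divide $V$ into blocks $V_1,\dots,V_{32\kappa}$ of sizes $b=\lfloor q/(32\kappa)\rfloor$ or $b+1$, so that $|V_{2c-1}|=|V_{2c}|$ for all but at most one $c$. Substitute $z_c=\sum_{i\in V_c}x_i$. Distinct monomials $z^\alpha$ have images with disjoint supports. The image of $z^\alpha$ has norm
\[
\prod_c|V_c|(|V_c|-1)\cdots(|V_c|-\alpha_c+1)=(1+o(1))b^{|\alpha|},
\]
uniformly for $|\alpha|\le34\kappa+1$, because $\kappa^2/b\to0$. A fraction $\alpha_c/|V_c|$ of this norm comes from the sets containing a given $i\in V_c$. By transitivity, the mean of $\alpha_c$, weighted by the absolute coefficients of $\mu$, is $34/32$. So the image $y_0$ of $\mu$, scaled to have norm one, satisfies
\begin{equation}\label{eq:y0}
\|\ell y_0\|_1\le2be^{-20r}\le e^{-19r},\qquad\|y_0^{(i)}\|_1=O(1/b)=O(r/q).
\end{equation}

Let $\rho$ be homogeneous of degree at most $r$ with $\rho y_0\ne0$. Put $y=\rho y_0/\|\rho y_0\|_1$, let $s$ be its degree, and suppose that
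\begin{equation}\label{eq:y}
\|\ell y\|_1\le1/q,\qquad\|y^{(i)}\|_1=O(r/q)\quad\text{for all }i.
\end{equation}
For (i) we just take $\rho=1$; part d) uses another choice. Define
\[
L_i(v)=\langle x_iy,v\rangle-\frac1{s+1}\langle(\ell y)^{(i)},v\rangle.
\]
This linear map has the following properties.
\begin{itemize}
\item $\sum_iL_i=0$, because $\sum_i(\ell y)^{(i)}=(s+1)\ell y$.
\item $L_i$ involves only coalitions containing $i$, so $L_i(v)=0$ if $i$ is nullifying.
\item $\|L_i\|_1\ge1-\|y^{(i)}\|_1-1/q=1-o(1)$.
\item If $i,j$ are indistinguishable, the terms of $y$ containing neither $x_i$ nor $x_j$ cancel in $\langle x_iy-x_jy,v\rangle$. By (\ref{eq:y}), $|L_i(v)-L_j(v)|=O(r/q)\|v\|$.
\item $L(v)=L(v^0)$. To see this, fix $i,j\in V$ and a monomial $x^R$ of $\rho$. As $16\kappa-1>r+2$, some blocks $V_{2c-1},V_{2c}$ have equal size and avoid $R\cup\{i,j\}$. Exchanging them fixes $\ell$, $x^R$, $i$ and $u_{\{j\}}$, and changes the sign of $y_0$. So the contribution of $x^R$ to $L_i(u_{\{j\}})$ is zero. Hence $L(u_{\{j\}})=0$ for all $j$.
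\end{itemize}

Let $\bar L_i(v)$ be the mean of $L_j(v)$ over the players $j$ in the equivalence class of $i$, and put $f^*=\bar L$. Then $f^*$ is $O(r/q)$-close to $L$ and has all the properties of a transfer, except possibly the one on dummifying players. Define
\begin{equation}\label{eq:final}
f(v)=\begin{cases}f^*(v^0)&\text{if $v$ has a dummifying player,}\\ f^*(v)&\text{otherwise.}\end{cases}
\end{equation}
Suppose that $j$ is dummifying in $v$. Then $j$ is nullifying in $v^0$, and players indistinguishable in $v$ remain so in $v^0$. If $v$ also has a nullifying player $i$, the coalitions $\{i\}$, $\{i,j\}$ and $\{i,j,l\}$ show that all individual worths are zero, so $v=v^0$. Thus $f$ is a transfer. Moreover, $v^0(S)=v(S)-v(S\cup j)+v(j)$ for $j\notin S$, so $\|v^0\|\le3\|v\|$. Since $L(v)=L(v^0)$, passing from $f^*$ to $f$ at most triples the bound on the distance to $L$ in each coordinate. Finally, $\|L_i\|_1\ge1-o(1)$ provides a game of norm one with $f_i(v)\ge1/2$.\hfill$\square$

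\bigskip\noindent d) Proof of Lemma \ref{le:transfer}(ii).

\medskip Keep the notation of part c), and let $q$ be the largest multiple of $32\kappa$ not exceeding $e^r$. Then $q\ge e^{r-1}$ for large $r$, and all blocks have the same size. We make $L$ very small on highly symmetric games by using random signs, as in the classical construction of polynomials with small supremum (see Kahane, 1985). Let $B=\binom qr$ and
\[
\rho=\sum_{|R|=r}\rho(R)x^R,
\]
with independent uniform signs $\rho(R)$. Now $s=68001r$ and $\binom sr\le(es/r)^r\le e^{13r}$. We use the inequality of McDiarmid (1989): if a function of $B$ independent signs changes by at most 2 when one sign changes, then it differs from its mean by more than $x$ with probability at most $2e^{-x^2/(2B)}$.

First we check (\ref{eq:y}). For $|S|=s$,
\[
\mathbb E|(\rho y_0)(S)|\ge\max_{R\subseteq S,\,|R|=r}|y_0(S\setminus R)|\ge e^{-13r}\sum_{R\subseteq S,\,|R|=r}|y_0(S\setminus R)|.
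\]
Adding over $S$ gives
\[
E:=\mathbb E\|\rho y_0\|_1\ge e^{-13r}\binom{q-34\kappa}r=(1-o(1))e^{-13r}B.
\]
The permutations of $V$ that send $y_0$ to $\pm y_0$ act transitively and preserve the distribution of $\rho$. Hence $\mathbb E\|(\rho y_0)^{(i)}\|_1=sE/q$ for all $i$. Changing one sign changes each of these $q+1$ norms by at most 2. So, with probability $1-o(1)$, all of them are within $\sqrt{qB}$ of their means. Since $B\ge(q/r)^r$, we have $\sqrt{qB}=o(E/q)$. On this event,
\begin{equation}\label{eq:norm}
\|\rho y_0\|_1\ge\tfrac12e^{-13r}B,
\end{equation}
$\|y^{(i)}\|_1\le2s/q$, and $\|\ell y\|_1\le2e^{-6r}\le1/q$ by (\ref{eq:y0}). Thus (\ref{eq:y}) holds.

Next, for $W,J\subseteq V$, consider the functions $\phi$ on $r$-element sets with $|\phi|\le1$ that vanish unless $R\subseteq W$ and that, for $R\subseteq W$, depend only on $R\cap J$. There are at most $B_J=\binom{|J|+r}r$ possible intersections $R\cap J$. So these functions are convex combinations of at most $2^{B_J}$ functions with values in $\{0,\pm1\}$. By McDiarmid's inequality, the bound
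\begin{equation}\label{eq:disc}
\Big|\sum_R\rho(R)\phi(R)\Big|\le4\sqrt{qBB_J}
\end{equation}
holds for all $W$, $J$ and $\phi$, except with probability at most $\sum_{W,J}2^{B_J+1}e^{-8qB_J}=o(1)$. Fix a $\rho$ satisfying (\ref{eq:y}), (\ref{eq:norm}) and (\ref{eq:disc}), and let $L$ be the resulting map of part c).

Take a game $v$ in which player 1 is not nullifying. Let $X$ be the equivalence class of player 1, let $Z$ be the set of nullifying players, and put $J=V\setminus(X\cup Z)$. For each $S$, the function $R\mapsto\langle x^Rx^S,v\rangle/\|v\|$ is of the above form, with $W=V\setminus(Z\cup S)$. The same holds for $R\mapsto\langle(x^Rx^S)^{(i)},v\rangle/\|v\|$, with $J\cup\{i\}$ in place of $J$. Expand $x_iy_0$ and $\ell y_0$, both of norm at most one, into monomials $x^S$. For $|J|\le q/2$ we have $\binom{|J|+r+1}r/B\le((|J|+r+1)/q)^r$, so (\ref{eq:norm}) and (\ref{eq:disc}) give
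\[
\frac{|L_i(v)|}{\|v\|}\le16\sqrt q\,e^{13r}\Big(\frac{|J|+r+1}q\Big)^{r/2}\le e^{14r}\Big(\frac{|J|+r+1}q\Big)^{r/2}.
\]
With $\gamma=e^{-33}$ and $r$ large, we conclude that, for all $i$,
\begin{equation}\label{eq:small}
|L_i(v)|\le\begin{cases}q^{-2}\|v\|&\text{if }|J|\le\gamma q,\\ q^{-r/4}\|v\|&\text{if }J=\emptyset.\end{cases}
\end{equation}

We now define $f^*$ by cases.
\begin{itemize}
\item If player 1 is nullifying, put $f^*(v)=\bar L(v)$. Then $f_1^*(v)=0=L_1(v)$.
\item If player 1 is not nullifying and $J=\emptyset$, put $f^*(v)=0$. By (\ref{eq:small}), every coordinate is within $q^{-r/4}\|v\|$ of that of $L(v)$.
\item Otherwise, let $\Delta=\sum_{j\in X}(L_j(v)-L_1(v))$. Put $f_i^*(v)=L_1(v)$ on $X$, $f_i^*(v)=0$ on $Z$, and $f_i^*(v)=\bar L_i(v)+\Delta/|J|$ on $J$. If $|J|>\gamma q$, then $|\Delta|/|J|=O(r/q)\|v\|$, because each term of $\Delta$ is $O(r/q)\|v\|$. If $|J|\le\gamma q$, then $|\Delta|\le2\|v\|/q$ by (\ref{eq:small}).
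\end{itemize}
In all cases the coordinates of $f^*(v)$ add up to zero, agree on indistinguishable players and vanish on nullifying players. Furthermore, $f^*$ is $O(r/q)$-close to $L$, and $|f_1^*(v)-L_1(v)|\le q^{-r/4}\|v\|$. As shown in part c), the map $f$ given by (\ref{eq:final}) is then a transfer with all the required properties.\hfill$\square$

\end{document}
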